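\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}}
\def\cov{\mathrm{cov}}
\def\dist{\mathrm{dist}}
\def\cK{\mathcal K}
\def\cS{\mathcal S}
\def\cD{\mathcal D}
\def\cR{\mathcal R}
\def\cC{\mathcal C}
\def\cN{\mathcal N}
\def\cc{\mathrm c}

\begin{document}

\begin{center}
{\bf\Large Matrix-valued Network Autoregression with Separable Correlated Shocks: Identification and Nearly Optimal Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Network autoregressions read lagged co-movement as a network effect because they assume serially uncorrelated errors. With one network and no instruments, the effect is completely unidentified once this assumption is dropped. We show that two networks behave differently. For an $N_1\times N_2$ matrix-valued series, we allow any stationary error process that is whitened by an unknown row filter and an unknown column filter, both possibly dense and of infinite order. If both network effects are nonzero and one of the two effect matrices contains an open triad, then both networks, their strengths and all cell-specific momentum coefficients are identified without network data or instruments. For additive momentum we give a necessary and sufficient condition, for any number of networks.

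For estimation we assume Gaussian errors, grouped or low-rank momentum, uniform bounds on norms, stability and signal strength, and $\log T\le N_1+N_2$. A polynomial-time estimator then has average squared error of order $(N_1/N_2+N_2/N_1)\log^2T/T$. Up to the logarithm, no estimator does better even with independent errors. If the networks and a bounded number of nondegenerate groups are known and the innovation covariance is a Kronecker product, the group effects can be estimated with squared error of order $\log(N_1N_2T)/(N_1N_2T)$ from logarithmically many periods.

\vskip 1em
\noindent{\bf KEY WORDS:} Correlated effects; Identification; Matrix-valued time series; Minimax rate; Network autoregression.
\end{abstract}

\section{Introduction}

Whether connected units influence each other is a basic question in economics, finance and the social sciences. The network autoregression of Zhu et al.\ (2017) measures this influence by regressing each unit on the past of its neighbours. Ren et al.\ (2022) carried the idea to data indexed by two networks through the group matrix network autoregression (GMNAR) model, and Ren et al.\ (2026) treated any number of networks. Their aim is valid inference on several network effects at once.

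Their leading example comes from Yelp. The response $Y_{ijt}$ measures how often user $i$ reviews businesses in district $j$ during quarter $t$. Users are linked by friendship and districts by adjacency. A positive coefficient on the friends' past activity is read as social influence, and a positive coefficient on the adjacent districts' past activity is read as spatial spillover.

The main challenge to this reading is that it depends on white-noise errors. Friends share tastes and circumstances that drift together, and adjacent districts share development and publicity. Such shocks are persistent, they are correlated along the same links as the effects, and they may reach one unit before another. This is the problem of correlated effects (Manski, 1993) or latent homophily (Shalizi and Thomas, 2011). With one network it cannot be solved from the responses alone. For any stable matrix $C'$, we can call $y_t-C'y_{t-1}$ the error and obtain another model that fits the data exactly.

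In this work we show that a second network can remove this obstacle. We study the model
\begin{equation}\label{eq:model0}
Y_{ijt}=\underbrace{\sum_{k\ne i}C_{ik}Y_{kj(t-1)}}_{\text{Row network effect}}
+\underbrace{\sum_{l\ne j}D_{jl}Y_{il(t-1)}}_{\text{Column network effect}}
+\underbrace{\alpha_{ij}Y_{ij(t-1)}}_{\text{Momentum}}
+\underbrace{E_{ijt}}_{\text{Correlated shock}}.
\end{equation}
The GMNAR coefficients are the special case $C=\diag(\lambda_{g_i})W_1$, $D=\diag(\gamma_{h_j})W_2$ and $\alpha_{ij}=\alpha_{g_ih_j}$. Here $W_1,W_2$ are row-normalized adjacency matrices and $g_i\le G$, $h_j\le H$ are group labels. The shocks are white noise passed through one unknown filter across users and another across districts. Each side may therefore carry all the confounding that defeats a single network.

An example shows where the information lies. Suppose that there are no network effects and no momentum, and that the shocks follow a first-order filter on each network, so that
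\[
Y_t=\lambda W_1Y_{t-1}+\gamma Y_{t-1}W_2^\top-\lambda\gamma W_1Y_{t-2}W_2^\top+\text{white noise}.
\]
The first lag looks exactly like two network effects. The shocks, however, leave a second-lag term in a {\it friend's} activity in an {\it adjacent} district, and true network effects do not. We prove that a discrepancy of this kind exists for every pair of filters and that it determines the effects.

We make four contributions. First, we prove that $C$, $D$ and all $\alpha_{ij}$ are identified when $C$ and $D$ are nonzero and one of them contains an open triad. This holds for every error process in the class and needs no network data. Second, for additive momentum we characterize identification exactly, for any number of networks. Third, under Gaussian errors and the regularity conditions of Section \ref{sec:rate}, we give a polynomial-time estimator that is minimax optimal up to a factor $\log^2T$. When $N_1\asymp N_2$, it reaches any prescribed average accuracy with a number of periods that does not grow with the dimension. Lastly, suppose in addition that the networks and memberships are known and that the innovation covariance is a Kronecker product. We then recover the white-noise rate $(N_1N_2T)^{-1/2}$ for nondegenerate group effects up to a logarithm, for any ratio $N_1/N_2$ and without estimating the filters.

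Section \ref{sec:model} defines the model and reviews related work. Section \ref{sec:est} describes the estimators, Section \ref{sec:theory} states the results, and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{Matrix Network Autoregression with Separable Correlated Shocks}\label{sec:model}

\subsection{General Model and Notations}

Let $d=N_1N_2$, and let $y_t,e_t\in\mathbb R^d$ stack the rows of $Y_t$ and $E_t$. Write $U\oplus V=U\otimes I+I\otimes V$. Then \eqref{eq:model0} becomes
\begin{equation}\label{eq:model}
y_t=By_{t-1}+e_t,\qquad B=C\oplus D+\diag(\alpha_{ij}),
\end{equation}
where $C$ and $D$ have zero diagonals. We assume that $B$ is stable, meaning that its spectral radius is below one. We observe $T\ge2$ consecutive values of the stationary solution. Let $L$ be the lag operator.

\begin{definition}\label{def:sep}
A matrix power series $P(z)=I+\sum_{h\ge1}P_hz^h$ is admissible if the coefficients of $P$ and of $P^{-1}$ decay geometrically. A weakly stationary process $e_t$ is separable if
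\[
\{P(L)\otimes Q(L)\}(e_t-Ee_t)=u_t
\]
for admissible $P,Q$ of sizes $N_1,N_2$ and a serially uncorrelated sequence $u_t$ with nonsingular covariance $\Sigma$.
\end{definition}

The errors are assumed separable throughout. Their mean is free, so every cell has its own fixed effect. The matrix $\Sigma$ need not be a Kronecker product. By Lemma \ref{lem:fact}, the class contains every process whose spectral density has the form $f_1\otimes f_2$, with positive definite factors whose Fourier coefficients decay geometrically. For example, the columns of $E_t$ may be independent copies of any such $N_1$-dimensional process. When $N_2=1$, separability thus places no structural restriction on the errors.

The observed process satisfies $\Pi(L)(y_t-Ey_t)=u_t$, where
\begin{equation}\label{eq:Pi}
\Pi(z)=\{P(z)\otimes Q(z)\}(I-zB)=I+\sum_{h\ge1}\Pi_hz^h.
\end{equation}
The autocovariances of $y_t$ determine $\Pi$, again by Lemma \ref{lem:fact}. The problem is to recover the last factor of \eqref{eq:Pi}.

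We use the following notations. The operator and Frobenius norms are $\|Z\|$ and $\|Z\|_F$. For an $n\times n$ matrix, $|Z|=n^{-1/2}\|Z\|_F$. Hence $|U\otimes V|=|U||V|$, and $|ZZ'|$ is at most both $\|Z\||Z'|$ and $|Z|\|Z'\|$. Distances and projections refer to $|\cdot|$.

Let $\cK$ be the space of all Kronecker sums $U\oplus V$, and let $\cS$ be the span of $\cK$ and the diagonal matrices. For a $d\times d$ matrix $Z$, let $Z^\perp$ be its component orthogonal to $\cS$. Its {\it corner part} $Z^\cc$ keeps the entries $Z_{(i,j),(k,l)}$ with $i\ne k$ and $j\ne l$ and sets the others to zero. Thus $|Z^\cc|\le|Z^\perp|\le\dist(Z,\cK)$.

The rearrangement of Van Loan and Pitsianis (1993) is $\cR(Z)_{(i,k),(j,l)}=Z_{(i,j),(k,l)}$. It maps Kronecker products to matrices of rank one. We write $\|Z\|_\sharp$ and $\|Z\|_*$ for the operator and nuclear norms of $\cR(Z)$.

Finally, $C^{[2]}$ keeps the entries $(C^2)_{ik}$ with $i\ne k$ and $C_{ik}=0$ and sets the others to zero. We say that $C$ contains an {\it open triad} if $C^{[2]}\ne0$. This means that some unit affects another in two steps but not in one.

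\subsection{Comparisons with Existing Literature}

The first related line of research concerns matrix-valued autoregression. Ren et al.\ (2022, 2026) assume observed networks and independent errors. Chen et al.\ (2021) estimate unknown row and column matrices in a bilinear model, and Ghosh et al.\ (2025) do so in the additive model, in both cases with serially uncorrelated errors. Van der Sluis (2026) identifies contemporaneous Kronecker coefficients from zero restrictions, with white shocks. In these models the lagged coefficients are regression coefficients, so the question studied here does not arise.

A second line concerns the identification of peer effects. Bramoull\'e et al.\ (2009) use exogenous covariates together with the linear independence of $I$, $W$ and $W^2$, which follows from an intransitive triad. De Paula et al.\ (2025) use exogenous covariates to recover an unobserved network. Our triad and linear independence conditions are those of Bramoull\'e et al.\ (2009), but a second network takes the place of the covariates. Ver Steeg and Galstyan (2013) and Chang and Paul (2024) allow homophily in latent traits that are constant over time, whereas our confounders have their own dynamics.

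Lastly, separating structural dynamics from error dynamics through common factors of lag polynomials goes back to Sargan (1964) and Hendry and Mizon (1978); see Burridge (1981) for the spatial version. There the factor is shared by the response and an exogenous regressor. In \eqref{eq:Pi} there is no regressor, and the factors are distinguished because one is a Kronecker product and the other is built from a Kronecker sum. We are not aware of an earlier identification result of this form.

\section{Model Estimation}\label{sec:est}

\subsection{Estimation with Unknown Networks}

By \eqref{eq:Pi}, $\Pi_1=P_1\oplus Q_1-B$ lies in $\cS$. Write $\Pi_1=U\oplus V+\diag(\pi_{ij})$, where $U$ and $V$ have zero diagonals. The off-diagonal parts of $P_1$ and $Q_1$ are then $U+C$ and $V+D$. Next,
$\Pi_2=P_2\oplus Q_2+P_1\otimes Q_1-(P_1\oplus Q_1)B$, so
\[
\Pi_2^\cc=(U+C)\otimes(V+D)-(U+C)\otimes D-C\otimes(V+D).
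\]
This gives the identity
\begin{equation}\label{eq:key}
C\otimes D=U\otimes V-\Pi_2^\cc .
\end{equation}
Two lags therefore determine nonzero $C$ and $D$ up to the rescaling $(\kappa C,D/\kappa)$.

The scale and the momentum require a third lag. For a candidate matrix $B'$, expand the formal logarithm $\log\{\Pi(z)(I-zB')^{-1}\}=\sum_{n\ge1}F_nz^n$ and define
\begin{equation}\label{eq:D}
\cD(\Pi,B')=\dist(F_1,\cK)+|F_2^\perp|+|F_3^\cc|.
\end{equation}
We have $\cD(\Pi,B)=0$, since $\log(P\otimes Q)=\log P\oplus\log Q$. The matrices $F_1,F_2,F_3$ are polynomials in $\Pi_1,\Pi_2,\Pi_3,B'$. Hence $\cD$ is Lipschitz in $|\cdot|$ on sets that are bounded in operator norm.

To estimate $\Pi$, let $p=\max\{3,\lceil\log T/\log(1/\rho)\rceil\}$, where $\rho$ is the decay rate in Section \ref{sec:rate}. Put $\eta=(N_1+N_2)/\sqrt T$ and
\[
\wh\Gamma_{hk}=\frac1{T-p}\sum_{t=p+1}^T(y_{t-h}-\bar y)(y_{t-k}-\bar y)^\top,\qquad 0\le h,k\le p.
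\]
These matrices have rank at most $T$, which may be far below $d$. We therefore restrict the coefficients to multiples of the set
\[
\cC=\Big\{Z=\sum_aU_a\otimes V_a:\ \sum_aU_aU_a^\top\preceq I,\ \sum_aV_aV_a^\top\preceq I,\ \|Z\|\le1\Big\}.
\]
The first two constraints are a form of the Haagerup tensor norm (Paulsen, 2002). All three are linear matrix inequalities in the positive semidefinite matrix $\sum_aw_aw_a^\top$, where $w_a$ stacks the entries of $U_a$ and $V_a$. Thus $\cC$ is convex. In the algorithm, $c_1,c_2,c_3$ are tuning constants.

\medskip
\noindent{\bf Algorithm 1} (Estimation of $B$).

\noindent{\sc Step 1.} With $\Theta_0=I$, let $(\wh\Pi_1,\ldots,\wh\Pi_p)$ minimize $\sum_{h=1}^p\|\Theta_h\|_*$ subject to
\begin{equation}\label{eq:sdp}
\Theta_k\in c_1\rho^{k/2}\cC,\qquad\Big\|\sum_{h=0}^p\Theta_h\wh\Gamma_{hk}\Big\|_\sharp\le c_2\eta,\qquad 1\le k\le p.
\end{equation}
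If $T<2p$ or the program is infeasible, return $\wh B=0$.

\noindent{\sc Step 2.} Replace $\wh\Pi_1$ by its projection $\wh U\oplus\wh V+\diag(\wh\pi_{ij})$ onto $\cS$, where $\wh U,\wh V$ have zero diagonals. Find the Kronecker product nearest to $\wh U\otimes\wh V-\wh\Pi_2^\cc$, with factors of equal norm $|\cdot|$. Project each factor onto the zero-diagonal matrices of operator norm at most $c_3$, and call the results $\wt C$ and $\wt D$.

\noindent{\sc Step 3.} Return a minimizer $\wh B$ of $\cD(\wh\Pi,B')$ over
\[
B'=(\kappa\wt C)\oplus(\wt D/\kappa)+\diag(a_i+b_j-\wh\pi_{ij}).
\]
Here $|a_i|,|b_j|\le c_3$, and $\kappa$ runs over a grid of mesh $T^{-1/2}$ in $\{1/c_3\le|\kappa|\le c_3\}$.
\medskip

Step 1 is a semidefinite program. It combines the matrix Dantzig selector (Cand\`es and Plan, 2011), Yule--Walker constraints (Han et al., 2015) and the rearranged nuclear norm (Tsiligkaridis and Hero, 2013). Step 2 uses a singular value decomposition and convex projections.

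Step 3 is convex for each $\kappa$. Indeed, $F_1=\wh\Pi_1+B'\in\cK$. A term of $F_2$ that is nonlinear in $(a,b)$ is diagonal. A nonlinear term of $F_3$ is a product of two diagonal matrices and one element of $\cS$, so it has no corner part. Hence $F_2^\perp$ and $F_3^\cc$ are affine in $(a,b)$. The algorithm thus consists of polynomially many convex programs of polynomial size.

\subsection{Estimation with Known Networks and Memberships}\label{sec:known}

Now let $B=B(\theta^0)$ have the GMNAR form with known $W_1$, $W_2$ and memberships. The matrix $B(\theta)$ is linear in $\theta=(\lambda_g,\gamma_h,\alpha_{gh})$. A {\it row word} is a product of factors taken from $W_1$, $W_1^\top$ and the diagonal indicator matrices of the row groups. The empty word is $I$. Column words are defined in the same way.

Let $e_t(\theta)=y_t-B(\theta)y_{t-1}$, with spectral density $f_\theta(z)=\sum_h\cov\{e_{t+h}(\theta),e_t(\theta)\}z^h$ on $|z|=1$. For a row word $v$ and a column word $w$, put $\mu_{vw}=d^{-1}\tr\{(v\otimes w)f_\theta\}$, and define
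\[
J_k(\theta)=\max_{v,w}\int|\mu_{vw}\mu_{II}-\mu_{vI}\mu_{Iw}|.
\]
The maximum is over words of length at most $k$, and the integral is the average over the unit circle. If $\Sigma$ is a Kronecker product, then so is $f_{\theta^0}$. In that case $J_k(\theta^0)=0$ for all filters $P,Q$.

Let $\ell=\lceil\log(dT)/\log(1/\rho)\rceil$. For $0\le h\le\ell$, estimate the $h$th coefficient of $f_\theta$ by averaging
\begin{equation}\label{eq:diff}
\{e_{t+h}(\theta)-e_{t+h+\ell}(\theta)\}\{e_t(\theta)-e_{t-\ell}(\theta)\}^\top
\end{equation}
over the available $t$. The differences remove the fixed effects. Use transposes for negative lags and zero beyond lag $\ell$, and call the resulting criterion $\wh J_k$. With $M$ as in Section \ref{sec:rate}, the estimator $\wh\theta$ minimizes $\wh J_k$ over
\[
\Theta=\{\theta:\|\theta\|\le M,\ \|B(\theta)^h\|\le M\rho^h\text{ for all }h\ge0\}.
\]

\section{Theoretical Properties}\label{sec:theory}

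\subsection{Identification}

We call a stable $d\times d$ matrix $B'$ {\it equivalent} to $B$ if the autoregression with matrix $B'$ and some separable error has the same autocovariances as $y_t$. The competitor $B'$ need not have the form \eqref{eq:model}. We call $B$ {\it identified} if no other matrix is equivalent to it. By Lemma \ref{lem:equiv}, these notions do not depend on $P$, $Q$ or $\Sigma$. The lemma also shows that equivalent matrices describe the very same process, so no other feature of its law can separate them.

\begin{theorem}\label{thm:id}
Consider model \eqref{eq:model} with separable errors and arbitrary $\alpha_{ij}$.\\
(i) The autocovariances of $y_t$ determine $C\otimes D$.\\
(ii) If $C\ne0$, $D\ne0$, and $C$ or $D$ contains an open triad, then $B$ is identified.\\
(iii) If $D=0$ and $\alpha_{ij}$ does not depend on $j$, then $C'\otimes I$ is equivalent to $B$ for every stable $C'$.
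\end{theorem}

Part (iii) is the classical impossibility: replicating one network over many similar, unconnected districts reveals nothing about its effect. Part (ii) says that, if the social effects contain an open triad, one active link between districts identifies the direction, sign and size of every link in both networks. By part (i), the hypothesis that there are no network effects has observable consequences.

When $\alpha_{ij}$ is a row term plus a column term, $B$ is a Kronecker sum and the answer is complete. We state it for tensors with $q\ge2$ networks. Here the filter in Definition \ref{def:sep} is a Kronecker product of $q$ admissible series.

\begin{theorem}\label{thm:iff}
Let $B=C_1\oplus\cdots\oplus C_q$ be stable, where the $C_l$ are arbitrary real square matrices, and let the errors be separable. Let $m_l$ be the degree of the minimal polynomial of $C_l$. Then $B$ is identified if and only if
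\[
\#\{l:m_l\ge2\}\ge2\qquad\text{and}\qquad\sum_{l=1}^q(m_l-1)\ge3.
\]
\end{theorem}

Thus one nonscalar matrix is never identified, and three always are. Two are identified exactly when $I,C_l,C_l^2$ are linearly independent for one of them. The theorem also shows that heterogeneity can replace the second network. If $C_2$ is diagonal with two distinct values, as with two groups of districts that differ in momentum, then any $C_1$ with $m_1\ge3$ is identified.

\begin{remark}\label{rem:two}
The filter $P\otimes Q$ cannot be replaced by a sum of two Kronecker products. Since $I-z(C\oplus D)=(I-zC)\otimes I-I\otimes zD$, every additive model with white noise would then be equivalent to $B=0$.
\end{remark}

\subsection{Estimation Consistency}\label{sec:rate}

Fix constants $M\ge1$, $r\ge1$, $\rho\in[3/4,1)$ and $\tau\in(0,1/16]$. Unless stated otherwise, $\lesssim$, $\asymp$ and the generic constant $c$ depend only on these four numbers.

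\begin{assumption}\label{a1}
{\sc(Parameter Space)} We have $\|C\|,\|D\|\le M$, and $\|B^h\|\le M\rho^h$ for all $h\ge0$. The array $(\alpha_{ij})$ is a sum of at most $r$ rank-one arrays with entries bounded by $M$.
\end{assumption}

\begin{assumption}\label{a2}
{\sc(Distribution of Shocks)} The errors are Gaussian and separable. The $h$th coefficients of $P,Q,P^{-1},Q^{-1}$ have operator norm at most $M\rho^h$. The eigenvalues of $\Sigma$ lie in $[1/M,M]$.
\end{assumption}

\begin{assumption}\label{a3}
{\sc(Signal Strength)} We have $\min(|C|,|D|)\ge\tau$ and $\max(|C^{[2]}|,|D^{[2]}|)\ge\tau$.
\end{assumption}

Assumption \ref{a1} covers grouped momentum $\alpha_{g_ih_j}$ with $\min(G,H)\le r$. It imposes no sparsity and no separation between groups, although the norm bounds exclude dominant hubs. Assumption \ref{a2} allows confounding that is stronger than the network effects. Assumption \ref{a3} is the quantitative form of the condition in Theorem \ref{thm:id}(ii). For small enough $\tau$, it holds if the out-degrees are bounded, the effects are positive and bounded away from zero, and a fixed fraction of the nodes in each network start an open triad.

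\begin{theorem}\label{thm:upper}
There are $c_1,c_2,c_3$, depending only on $(M,r,\rho,\tau)$, with the following property. Under Assumptions \ref{a1}--\ref{a3} and $\log T\le N_1+N_2$, Algorithm 1 satisfies
\[
E|\wh B-B|^2\lesssim\epsilon^2,\qquad\text{where}\quad\epsilon^2=\Big(\frac{N_1}{N_2}+\frac{N_2}{N_1}\Big)\frac{\log^2T}{T}.
\]
\end{theorem}

Write $\wh B=\wh C\oplus\wh D+\diag(\wh\alpha_{ij})$ as in \eqref{eq:model}. The loss is then the sum of three average errors,
\begin{equation}\label{eq:loss}
|\wh B-B|^2=\frac{\|\wh C-C\|_F^2}{N_1}+\frac{\|\wh D-D\|_F^2}{N_2}+\frac1{N_1N_2}\sum_{i,j}(\wh\alpha_{ij}-\alpha_{ij})^2.
\end{equation}
The bound contains no logarithm of the dimension. The next theorem shows that the confounding costs at most the factor $\log^2T$.

\begin{theorem}\label{thm:lower}
Let $N_1,N_2\ge3$. For every estimator $\wh B$ there is a model satisfying Assumptions \ref{a1}--\ref{a3}, with i.i.d.\ standard normal errors, for which
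\[
E|\wh B-B|^2\gtrsim\min\Big\{1,\Big(\frac{N_1}{N_2}+\frac{N_2}{N_1}\Big)\frac1T\Big\}.
\]
\end{theorem}

When the networks are observed, Theorem \ref{thm:upper} gives node-wise effects with no knowledge of the groups.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:upper}, let $C=\diag(\lambda_i)W_1$ and $D=\diag(\gamma_j)W_2$, where $W_1,W_2$ are known and their rows have Euclidean norm at least $\tau$. Obtain $\wh\lambda_i$ and $\wh\gamma_j$ by regressing the rows of $\wh C$ and $\wh D$ on those of $W_1$ and $W_2$. Then
\[
E\Big\{\frac1{N_1}\sum_i(\wh\lambda_i-\lambda_i)^2+\frac1{N_2}\sum_j(\wh\gamma_j-\gamma_j)^2+\frac1{N_1N_2}\sum_{i,j}(\wh\alpha_{ij}-\alpha_{ij})^2\Big\}\lesssim\epsilon^2.
\]
\end{corollary}

The quantity in braces is the pseudo distance of Ren et al.\ (2022) without covariates. Their Theorem 1 bounds it by $O_p\{T^{-1/2}\log(N_1N_2)\}$ under independent errors.

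\subsection{Estimation of Group Effects}

Unknown networks cannot be learned when $N_1\gg N_2T$, by Theorem \ref{thm:lower}. In that regime even one coefficient of the row filter has more entries than the data set. The effects of known networks can nevertheless be estimated.

\begin{assumption}\label{a4}
{\sc(Known Design)} We have $B=B(\theta^0)$ as in Section \ref{sec:known}, with $G,H\le r$ and $\|W_1\|,\|W_2\|,\|\theta^0\|\le M$. Moreover, $|B(\theta)|\ge\tau\|\theta\|$ for all $\theta$, and $\Sigma=\Sigma_1\otimes\Sigma_2$.
\end{assumption}

The lower bound on $|B(\theta)|$ requires each group to hold a fixed share of the nodes and of the squared link weights.

\begin{theorem}\label{thm:oracle}
There is an integer $k$, depending only on $(M,r,\rho,\tau)$, with the following property. Under Assumptions \ref{a1}--\ref{a4} and $T\ge8\ell$, the minimizer $\wh\theta$ of $\wh J_k$ satisfies
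\[
E\|\wh\theta-\theta^0\|^2\lesssim\frac{\log(N_1N_2T)}{N_1N_2T}.
\]
\end{theorem}

Up to the logarithm, this is the rate of the oracle estimator of Ren et al.\ (2022), which knows the memberships and has independent errors. The condition $T\ge8\ell$ asks for a number of periods of order $\log(N_1N_2)$, and the ratio $N_1/N_2$ is unrestricted. The existence of $k$ is proved by compactness, so we have no explicit value for it.

\section{Concluding Remarks}\label{sec:end}

We have shown that two network effects can be identified together under confounding that leaves either one alone unidentified. Under the conditions of Section \ref{sec:theory}, this robustness costs only logarithmic factors in estimation.

The results have limits. Separability is a substantive assumption, although Remark \ref{rem:two} shows that some restriction of this kind is needed. The identification theorems use only autocovariances, so they also apply conditionally on strictly exogenous covariates. The estimation theorems, however, assume a mean that is constant over time. Theorem \ref{thm:oracle} takes the memberships as known, and we have neither derived a limiting distribution nor studied the procedures numerically. Exact recovery of memberships from short series, and confidence sets that remain valid when $C\otimes D$ is close to zero, are natural next problems.

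\appendix
\section{Proofs of the Identification Results}

\subsection{Three Lemmas}

The first lemma is the classical spectral factorization (Wiener and Masani, 1958). We include a proof because Appendix \ref{app:oracle} needs it in infinite dimensions. We write $P^{-*}$ for $(P^{-1})^*$.

\begin{lemma}\label{lem:fact}
Let $f(z)=\sum_{h\in\mathbb Z}f_hz^h$ have geometrically decaying coefficients in a matrix algebra or any unital $C^*$-algebra. Suppose $f\succeq cI$ on $|z|=1$ for some $c>0$. Then $f=P^{-1}SP^{-*}$ for a unique admissible $P$ and a unique positive invertible constant $S$.
\end{lemma}

\begin{proof}
Rescale $f$ so that $g=I-f$ has supremum norm below one on the unit circle. By continuity, the same holds on a circle of some radius $R>1$. Let $[\cdot]_+$ keep the strictly positive powers of $z$. By Parseval's identity on that circle, the map $P\mapsto I+[Pg]_+$ is a contraction in the norm $\|\sum_hR^{2h}P_hP_h^*\|^{1/2}$. Its fixed point has geometrically decaying coefficients and satisfies $[Pf]_+=0$. It is real if the $f_h$ are real matrices.

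The function $S=PfP^*$ is self-adjoint on the unit circle and has no positive powers, so it is constant. Also $S\succeq c\sum_hP_hP_h^*\succeq cI$. The series $fP^*S^{-1}$ has no negative powers, decays geometrically, and is a right inverse of $P$. It is therefore the formal inverse, and $P$ is admissible.

If $(P',S')$ is another such pair, then $P'P^{-1}S=S'(P')^{-*}P^*$. The left side has no negative powers and the right side has no positive powers. Hence $P'P^{-1}$ is constant, and so equals $I$.
\end{proof}

For a matrix $B'$, define
\[
K=B'-B,\qquad\bar B=(B+B')/2,\qquad\Phi(z)=(I-zB)(I-zB')^{-1}.
\]
The coefficients of $\Phi$ are $\Phi_n=K(B')^{n-1}$ for $n\ge1$. The first three coefficients of $\log\Phi=\sum_n\Lambda_nz^n$ are $\Phi_1$, $\Phi_2-\Phi_1^2/2$ and $\Phi_3-(\Phi_1\Phi_2+\Phi_2\Phi_1)/2+\Phi_1^3/3$. Substituting $B'=\bar B+K/2$ gives
\begin{equation}\label{eq:Lam}
\Lambda_1=K,\qquad\Lambda_2=K\bar B,\qquad\Lambda_3=K\bar B^2+K^3/12.
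\end{equation}

\begin{lemma}\label{lem:equiv}
A stable $B'$ is equivalent to $B$ if and only if $\Phi$ is a Kronecker product of admissible series. In that case $y_t-B'y_{t-1}$ is separable and every $\Lambda_n$ is a Kronecker sum. The same holds for $q$ networks.
\end{lemma}

\begin{proof}
The spectral density of $y_t$ is $\Pi^{-1}\Sigma\Pi^{-*}$, and $\Pi$ is admissible. If $B'$ is equivalent to $B$ with filters $P',Q'$, then Lemma \ref{lem:fact} gives $(P'\otimes Q')(I-zB')=\Pi$. Hence $\Phi=P^{-1}P'\otimes Q^{-1}Q'$, and its logarithm is a Kronecker sum. Conversely, the filter $(P\otimes Q)\Phi$ maps the centered process $y_t-B'y_{t-1}$ to $u_t$. This filter is a Kronecker product of admissible series whenever $\Phi$ is. Neither step depends on the number of factors.
\end{proof}

We will use the following fact twice. Suppose that $|C|,|D|\ge\tau$, that $|C'|,|D'|\lesssim1$, and that $|C'\otimes D'-C\otimes D|\le\delta\le\tau^2/2$. Then there is a scalar $\kappa$ with
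\begin{equation}\label{eq:rank1}
|\kappa|\asymp1,\qquad|C'-\kappa C|+|D'-D/\kappa|\lesssim\delta.
\end{equation}
To see this, let $\kappa C$ be the projection of $C'$ onto $C$. By orthogonality,
\[
|C|^2|\kappa D'-D|^2+|C'-\kappa C|^2|D'|^2\le\delta^2.
\]
Hence $|\kappa||D'|\ge\tau/2$, while $|\kappa|\le|C'|/\tau$. So $|\kappa|\asymp|D'|\asymp1$, and \eqref{eq:rank1} follows.

We also note that the projections onto $\cK$ and $\cS$ are built from normalized partial traces and diagonal parts. They increase operator norms by a factor of at most five.

\begin{lemma}\label{lem:stab}
Let Assumption \ref{a3} hold. Suppose that $C$, $D$, $\diag(\alpha_{ij})$, $B'$ and $P_h,Q_h$ for $h\le3$ have operator norm at most $R$. Then $|B'-B|\le c(R,\tau)\,\cD(\Pi,B')$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $R$ and $\tau$. Put $\delta=\cD(\Pi,B')$. We may assume that $\delta$ is below a small constant, since $|B'-B|\lesssim1$. The quantities $\cD$, $\Lambda_2$ and $\Lambda_3$ are Lipschitz in $B'$. We may therefore move $B'$ by $O(\delta)$ in $|\cdot|$, provided that its operator norm stays bounded.

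{\sc Step 1.} (Removing the filters.) Since $F_1=P_1\oplus Q_1+K$, we have $\dist(K,\cK)\le\delta$. Replace $K$ by its projection onto $\cK$. Then
\[
B'=C'\oplus D'+\diag(\alpha_{ij}+a_i+b_j),
\]
where $C',D'$ have zero diagonals and all the terms are bounded.

We have $\Pi(I-zB')^{-1}=(P\otimes Q)\Phi$. The space $\cK$ is closed under commutators, and it contains $\Lambda_1$ and all coefficients of $\log(P\otimes Q)$. The Baker--Campbell--Hausdorff formula for formal series therefore gives
\[
F_2-\Lambda_2\in\cK,\qquad F_3-\Lambda_3-\tfrac12[P_1\oplus Q_1,\Lambda_2]\in\cK.
\]
The commutator of an element of $\cK$ with an element of $\cS$ has no corner part. Only $\Lambda_2^\perp=F_2^\perp$ thus contributes to the corner part of the last commutator. Consequently
\begin{equation}\label{eq:small}
|\Lambda_2^\perp|+|\Lambda_3^\cc|\lesssim\delta.
\end{equation}

{\sc Step 2.} (The networks up to scale.) By \eqref{eq:Lam},
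\[
\Lambda_2^\cc=\tfrac12(C'-C)\otimes(D+D')+\tfrac12(C+C')\otimes(D'-D)=C'\otimes D'-C\otimes D.
\]
By \eqref{eq:small} and \eqref{eq:rank1}, we may assume that $C'=\kappa C$ and $D'=D/\kappa$ with $|\kappa|\asymp1$.

{\sc Step 3.} (The scale.) By symmetry, suppose $|C^{[2]}|\ge\tau$. Take $i\ne k$ with $C_{ik}=0$, and take $j\ne l$. Expand the $((i,j),(k,l))$ entry of $\Lambda_3$ into products of three factors, each equal to $C\otimes I$, $I\otimes D$ or a diagonal matrix.

A nonzero product needs a factor $I\otimes D$, because $j\ne l$. It needs two factors $C\otimes I$, because $i\ne k$ and $C_{ik}=0$. So no diagonal factor occurs, and we may compute the entry with all diagonal terms set to zero. Then $B$ and $B'$ commute, $\Lambda_3=\{(B')^3-B^3\}/3$, and the entry equals $(\kappa-1)(C^2)_{ik}D_{jl}$. Hence $|\kappa-1||C^{[2]}||D|\le|\Lambda_3^\cc|$, which gives $|\kappa-1|\lesssim\delta$. We may now assume $\kappa=1$, so that $K=\diag(a_i+b_j)$.

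{\sc Step 4.} (The momentum.) For $i\ne k$, the $((i,j),(k,j))$ entry of $\Lambda_2=K\bar B$ is $(a_i+b_j)C_{ik}$. For an element of $\cS$, this entry does not depend on $j$. Writing $\bar b$ for the mean of the $b_j$, we get
\[
|C|\,|\diag(b_j-\bar b)|\le|\Lambda_2^\perp|\lesssim\delta.
\]
The same argument with $D$ applies to the $a_i$. We may thus assume $K=sI$ for a scalar $s$. Then $\Lambda_3^\cc=s(\bar B^2)^\cc=2s\,C\otimes D$, so $|s|\lesssim\delta$.

Each replacement moved $B'$ by $O(\delta)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Part (i) follows from Lemma \ref{lem:fact} and \eqref{eq:key}. For (ii), let $B'$ be equivalent to $B$. By Lemma \ref{lem:equiv}, $\Pi(I-zB')^{-1}$ is a Kronecker product, so $\cD(\Pi,B')=0$. The hypotheses of Lemma \ref{lem:stab} hold for some $R$ and some $\tau>0$, and hence $B'=B$. In (iii) we have $B=C_1\otimes I$ for a stable $C_1$. Then $\Phi=\{(I-zC_1)(I-zC')^{-1}\}\otimes I$, and Lemma \ref{lem:equiv} applies. \qed

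\subsection{Proof of Theorem \ref{thm:iff}}

Call $l$ active if $m_l\ge2$, that is, if $C_l$ is not a multiple of $I$.

{\it Sufficiency.} Subtracting multiples of $I$ does not change the $m_l$. So write $B=aI+C_1\oplus\cdots\oplus C_q$ with traceless $C_l$. Split each matrix space into multiples of $I$ and traceless matrices. This splits the tensor product into components indexed by the set of traceless factors. Kronecker sums have no component with two or more such factors.

Let $B'$ be equivalent to $B$. Since $\Lambda_1$ is a Kronecker sum, $B'=a'I+C_1'\oplus\cdots\oplus C_q'$ with traceless $C_l'$. Next, $2\Lambda_2=(B')^2-B^2+[B',B]$, so $(B')^2-B^2$ is a Kronecker sum. This gives
\[
C_l'\otimes C_m'=C_l\otimes C_m\qquad(l\ne m).
\]
At least two indices are active. Hence $C_l'=\kappa_lC_l$ for active $l$, with $\kappa_l\kappa_m=1$ for distinct active $l,m$, and $C_l'=0$ for the others. In particular $B$ and $B'$ commute, so $(B')^3-B^3=3\Lambda_3$ is a Kronecker sum.

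Suppose that at least three indices are active, say $1,2,3$. Then the $\kappa_l$ share a value $\kappa=\pm1$. The $\{1,2,3\}$ component of $B^3$ is $6\,C_1\otimes C_2\otimes C_3$, so $\kappa^3=1$ and $\kappa=1$.

Otherwise we may suppose that only $1$ and $2$ are active and that $m_1\ge3$. With a subscript $0$ denoting the traceless part, the $\{1,2\}$ component of $\{(B')^3-B^3\}/3$ is
\begin{equation}\label{eq:cubic}
2(a'-a)\,C_1\otimes C_2+(\kappa_1-1)(C_1^2)_0\otimes C_2+(\kappa_2-1)\,C_1\otimes(C_2^2)_0=0.
\end{equation}
As $m_1\ge3$, the matrix $(C_1^2)_0$ is not a multiple of $C_1$. Hence $\kappa_1=1$, and so $\kappa_2=1$.

Equation \eqref{eq:cubic} holds in both cases and now gives $a'=a$. Thus $B'=B$.

{\it Necessity.} If at most one index is active, argue as in Theorem \ref{thm:id}(iii). In the remaining case, exactly two indices are active and both have $m_l=2$. We omit the identity factors of the other indices. Completing the square in the two minimal polynomials gives
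\[
B=bI+U\oplus V,\qquad U^2=uI,\qquad V^2=vI,
\]
with real $b,u,v$ and nonscalar $U,V$. Put $B'=bI-U\oplus V\ne B$. Both matrices have the eigenvalues $b\pm\sqrt u\pm\sqrt v$, so $B'$ is stable.

Let $w=1-zb$. Multiplying both $I-zB$ and $I-zB'$ by the commuting matrix $wI-zU\otimes I+zI\otimes V$ shows that
\[
\Phi(z)=\{(wI-zU)^2-z^2vI\}\otimes\{(wI+zV)^2-z^2uI\}^{-1}.
\]
Every eigenvalue of either matrix in braces is a product of two numbers $1-z(b\pm\sqrt u\pm\sqrt v)$. These are nonzero for $|z|\le1$, so both factors are admissible. By Lemma \ref{lem:equiv}, $B'$ is equivalent to $B$. \qed

\section{Proofs for Unknown Networks}

Under Assumptions \ref{a1} and \ref{a2}, the $h$th coefficients of $\Pi$ and $\Pi^{-1}$ have operator norm $\lesssim(h+1)^2\rho^h$. Hence $\Gamma_{hk}=\cov(y_{t-h},y_{t-k})$ satisfies $\|\Gamma_{hk}\|\lesssim\rho^{|h-k|/2}$. The spectral density $\Pi^{-1}\Sigma\Pi^{-*}$ has eigenvalues $\asymp1$. The same is therefore true of the covariance matrix of any stretch of the series.

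\subsection{A Deviation Bound}

The moment comparison below is in the spirit of Haagerup and Thorbj{\o}rnsen (1999).

\begin{lemma}\label{lem:dev}
Let Assumptions \ref{a1} and \ref{a2} hold, with $T\ge2p$ and $\log T\le N_1+N_2$. With probability at least $1-c/T$, we have $\max_{0\le h,k\le p}\|\wh\Gamma_{hk}-\Gamma_{hk}\|_\sharp\lesssim\eta$.
\end{lemma}

\begin{proof}
Put $N=N_1+N_2$ and $n=T-p$. The autocovariances are summable, so $\|\cov(y_t,\bar y)\|\lesssim1/T$. Hence $\|E\wh\Gamma_{hk}-\Gamma_{hk}\|\lesssim1/T$. Since $\|Z\|_\sharp\le\|Z\|_F\le\sqrt d\|Z\|$ and $\sqrt d\le N$, the bias is $\lesssim\eta$.

The array $x=(Y_t-\bar Y)_{t\le T}$ is centered Gaussian with covariance $\preceq cI$. We have $n\cR(\wh\Gamma_{hk})=\beta(x,x)$ for the bilinear map $\beta(x,x')=\sum_tx_{t-h}\otimes x'_{t-k}$. Let $x'$ be an independent copy of $x$. Then $x_\pm=(x\pm x')/\sqrt2$ are also independent copies, and
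\[
\beta(x,x)-\beta(x',x')=\beta(x_+,x_-)+\beta(x_-,x_+).
\]
By Jensen's inequality, the $L^{2N}$ norm of $\|\beta(x,x)-E\beta(x,x)\|$ is at most twice that of $\|\beta(x,x')\|$. Now add independent Gaussian noise to $x$ and to $x'$ to raise their covariances to $cI$. By Jensen's inequality again, this can only increase the last norm. It thus suffices to bound $S=\sum_{t=1}^n\xi_t\otimes\xi_t'$, where $\xi_t,\xi_t'$ are independent standard Gaussian $N_1\times N_2$ matrices.

For $\mathbf t=(t_1,\ldots,t_{2N})$, let $w(\mathbf t)=E\,\tr(\xi_{t_1}\xi_{t_2}^\top\cdots\xi_{t_{2N-1}}\xi_{t_{2N}}^\top)$, and let $w_*=w(1,\ldots,1)$. Wick's formula gives $0\le w(\mathbf t)\le w_*$. Since $\sum_t\xi_t$ has the law of $\sqrt n\,\xi_1$, we have $\sum_{\mathbf t}w(\mathbf t)=n^Nw_*$. The standard bound $\Pr(\|\xi_1\|>\sqrt{N_1}+\sqrt{N_2}+s)\le e^{-s^2/2}$ gives $w_*\le N_1E\|\xi_1\|^{2N}\le(cN)^N$. Therefore
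\[
E\|S\|^{2N}\le E\,\tr(SS^\top)^N=\sum_{\mathbf t}w(\mathbf t)^2\le n^Nw_*^2\le(cN\sqrt n)^{2N}.
\]
By Markov's inequality, $\|\wh\Gamma_{hk}-E\wh\Gamma_{hk}\|_\sharp\lesssim\eta$ outside an event of probability $e^{-2N}\le T^{-2}$. A union bound over the $(p+1)^2\lesssim T$ pairs completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor}}

We always have $|\wh B-B|\lesssim1$, and $\epsilon^2\gtrsim1/T$. So we may assume that $\epsilon$ is below a small constant, which implies $T\ge2p$. It then suffices to prove $|\wh B-B|\lesssim\epsilon$ on the event of Lemma \ref{lem:dev}.

{\sc Step 1.} For $Z=\sum_aU_a\otimes V_a$ and any $Z'$, we have
$\cR(ZZ')=\sum_a(U_a\otimes I)\cR(Z')(V_a\otimes I)^\top$.
Writing this as a block row times a block diagonal matrix times a block column gives
\begin{equation}\label{eq:mult}
\|ZZ'\|_\sharp\le\|Z'\|_\sharp\qquad\text{for all }Z\in\cC.
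\end{equation}
Hence, uniformly over all $\Theta_h$ that satisfy the first constraint in \eqref{eq:sdp},
\begin{equation}\label{eq:unif}
\max_{1\le k\le p}\Big\|\sum_{h=0}^p\Theta_h(\wh\Gamma_{hk}-\Gamma_{hk})\Big\|_\sharp\lesssim(1+c_1)\eta.
\end{equation}

By Assumption \ref{a1}, $B$ is a sum of at most $r+2$ Kronecker products of norm at most $M$. By \eqref{eq:Pi}, $\Pi_h$ is then a sum of at most $(r+3)(h+1)$ Kronecker products of norm at most $M^3\rho^{h-1}$. The convex set $\cC$ contains every Kronecker product of norm at most one. So $\Pi_h\in c_1\rho^{h/2}\cC$ for a suitable $c_1$.

For $k\ge1$ we have $\sum_{h\ge0}\Pi_h\Gamma_{hk}=\cov(u_t,y_{t-k})=0$. The terms with $h>p$ contribute at most $c\sqrt d\,\rho^{p/2}\lesssim\eta$ in $\|\cdot\|_\sharp$. Together with \eqref{eq:unif}, this shows that $(\Pi_1,\ldots,\Pi_p)$ is feasible for a suitable $c_2$.

Let $\Delta_h=\wh\Pi_h-\Pi_h$ and $\Delta^2=\sum_{h=1}^p\|\Delta_h\|_F^2$. Both sequences are feasible, so \eqref{eq:unif} gives $\|\sum_{h=1}^p\Delta_h\Gamma_{hk}\|_\sharp\lesssim\eta$ for $1\le k\le p$. The lower eigenvalue bound and the duality of $\|\cdot\|_*$ and $\|\cdot\|_\sharp$ give
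\begin{equation}\label{eq:basic}
\Delta^2\lesssim\sum_{h,k=1}^p\tr(\Delta_h\Gamma_{hk}\Delta_k^\top)\lesssim\eta\sum_{k=1}^p\|\Delta_k\|_*.
\end{equation}

We bound the last sum by the argument of Recht et al.\ (2010). Let $Z$ and $Z'$ be the block diagonal matrices with blocks $\cR(\Pi_h)$ and $\cR(\Delta_h)$. Then $Z$ has rank $s\lesssim p^2$. Let $Z''$ be the compression of $Z'$ to the orthogonal complements of the row and column spaces of $Z$. The nuclear norm of $Z+Z''$ is the sum of the two nuclear norms. Optimality of $\wh\Pi$ then implies that the nuclear norm of $Z''$ is at most that of $Z'-Z''$. The latter matrix has rank at most $2s$ and Frobenius norm at most $\Delta$. Hence $\sum_k\|\Delta_k\|_*\le2\sqrt{2s}\,\Delta$.

Now \eqref{eq:basic} gives $\Delta\lesssim p\eta$. Thus $|\wh\Pi_h-\Pi_h|\lesssim p\eta/\sqrt d\lesssim\epsilon$ for every $h\le p$.

{\sc Step 2.} As $\Pi_1\in\cS$, projecting $\wh\Pi_1$ does not increase its error, and its operator norm stays bounded. By \eqref{eq:key}, the matrix $\wh U\otimes\wh V-\wh\Pi_2^\cc$ is within $O(\epsilon)$ of $C\otimes D$. So is its nearest Kronecker product. By \eqref{eq:rank1}, the two factors are within $O(\epsilon)$ of $C/\kappa_0$ and $\kappa_0D$, for some $|\kappa_0|\asymp1$.

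Choose $c_3$ larger than $M$ times the resulting bounds on $|\kappa_0|$ and $1/|\kappa_0|$. Then $C/\kappa_0$ and $\kappa_0D$ lie in the convex sets onto which we project. Hence $|\kappa_0\wt C-C|+|\wt D/\kappa_0-D|\lesssim\epsilon$.

{\sc Step 3.} We have $\alpha_{ij}=(P_1)_{ii}+(Q_1)_{jj}-\pi_{ij}$. Take $a_i=(P_1)_{ii}$, $b_j=(Q_1)_{jj}$ and the grid point nearest to $\kappa_0$. This gives a candidate $B'$ with $|B'-B|\lesssim\epsilon$. All the matrices involved are bounded in operator norm. By optimality of $\wh B$ and the Lipschitz property of $\cD$,
\[
\cD(\Pi,\wh B)\le\cD(\wh\Pi,\wh B)+c\epsilon\le\cD(\wh\Pi,B')+c\epsilon\lesssim\cD(\Pi,B)+\epsilon=\epsilon.
\]
Lemma \ref{lem:stab} now proves Theorem \ref{thm:upper}.

For Corollary \ref{cor}, the Cauchy--Schwarz inequality bounds $|\wh\lambda_i-\lambda_i|$ by $\tau^{-1}$ times the Euclidean norm of the $i$th row of $\wh C-C$. The same holds for $\wh\gamma_j$. The claim follows from \eqref{eq:loss}. \qed

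\subsection{Proof of Theorem \ref{thm:lower}}

By symmetry, let $N_1\ge N_2$. Let $S_1,S_2$ be the cyclic shift matrices of sizes $N_1,N_2$. Take $\alpha_{ij}=0$, $D=S_2/4$ and $C=S_1/4+\delta Z$, where $0<\delta\le1/8$, $Z$ has zero diagonal, and $\|Z\|\le1$. Then $\|B\|\le5/8$, $|C|\ge1/8$, $|D|=1/4$ and $|D^{[2]}|=1/16$. So Assumptions \ref{a1}--\ref{a3} hold with standard normal errors.

On this family, the stationary covariance $\sum_hB^h(B^h)^\top$ has eigenvalues in $[1,2]$ and is Lipschitz in $B$ for the Frobenius norm. By the chain rule, the Kullback--Leibler divergence between the sample laws of two members is $\lesssim T\|B-B'\|_F^2\lesssim TN_1N_2\delta^2$.

At least half of the zero-diagonal sign matrices have operator norm at most $c\sqrt{N_1}$. For large $N_1$, the Gilbert--Varshamov argument selects $\exp(c'N_1^2)$ of these that differ pairwise in at least a quarter of their off-diagonal entries. Dividing by $c\sqrt{N_1}$ gives matrices $Z$ for which the corresponding matrices $B$ are $\gtrsim\delta$ apart in $|\cdot|$. Take $\delta^2$ to be a small multiple of $\min\{1,N_1/(N_2T)\}$. Fano's inequality (Tsybakov, 2009, Chapter 2) then gives a risk $\gtrsim\delta^2$. For bounded $N_1$, the two-point bound with $Z=\pm S_1$ gives the same order. \qed

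\section{Proof for Known Networks}\label{app:oracle}

The key step is to show that words of bounded length detect a wrong parameter, whatever the filters are. We use two standard facts (Brown and Ozawa, 2008, Appendix A and Section 1.5).

First, given a free ultrafilter, consider the norm-bounded sequences of matrices modulo those whose norm $|\cdot|$ tends to zero. They form a von Neumann algebra, called the tracial ultraproduct, on which the limit of the normalized traces is a faithful normal trace.

Second, there is a trace-preserving conditional expectation onto each unital von Neumann subalgebra. It is a positive unital map and is linear over that subalgebra.

\begin{lemma}\label{lem:words}
There is an integer $k$, depending only on $(M,r,\rho,\tau)$, such that Assumptions \ref{a1}--\ref{a4} imply $J_k(\theta)\ge\|\theta-\theta^0\|/k$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
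Suppose not. For each $n$ there are then a model, with true parameter $\theta_n^0$, and a point $\theta_n\in\Theta$ such that
\begin{equation}\label{eq:contra}
J_n(\theta_n)<s_n/n,\qquad s_n=\|\theta_n-\theta_n^0\|>0.
\end{equation}
All limits below are taken along a free ultrafilter. We may treat $G$ and $H$ as fixed. Let $s$, $\theta$, $\theta^0$ and $\vartheta$ be the limits of $s_n$, $\theta_n$, $\theta_n^0$ and $(\theta_n^0-\theta_n)/s_n$.

In the $n$th model, the error spectrum is $f=f_1\otimes f_2$, where $f_1=P^{-1}\Sigma_1P^{-*}$ and $f_2=Q^{-1}\Sigma_2Q^{-*}$. Normalize $\|\Sigma_1\|=1$. Then both factors have eigenvalues $\asymp1$ and uniformly geometrically decaying coefficients. Define $X_n$ by
\[
I+s_nX_n=\{I-zB(\theta_n)\}\{I-zB(\theta_n^0)\}^{-1}.
\]
The residual spectrum is $f_{\theta_n}=f+s_nZ_n$, where $Z_n=X_nf+fX_n^*+s_nX_nfX_n^*$.

{\sc Step 1.} (The limit model.) Form the tracial ultraproduct of the row matrix algebras, with trace $\phi_1$. Let $\cN_1$ be the von Neumann subalgebra generated by the row words. Apply the conditional expectation onto $\cN_1$ to each coefficient of $f_1$, and call the result $\wt f_1$. It has geometrically decaying coefficients and is bounded below by a positive constant. For every row word $v$,
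\begin{equation}\label{eq:cond}
\phi_1(v\wt f_1)=\lim N_1^{-1}\tr(vf_1).
\end{equation}
Define $\cN_2$, $\phi_2$ and $\wt f_2$ in the same way. Let $\cN$ be the von Neumann tensor product of $\cN_1$ and $\cN_2$, with faithful trace $\phi=\phi_1\otimes\phi_2$. Put $\wt f=\wt f_1\otimes\wt f_2$.

The formula for $B(\cdot)$ in terms of words defines a linear map $\wt B(\cdot)$ into $\cN$. For a faithful trace, $\|x\|=\lim_m\phi\{(x^*x)^m\}^{1/(2m)}$. Since traces of words converge, $\wt B(\theta)^h$ and $\wt B(\theta^0)^h$ have norm at most $M\rho^h$. Put
\[
X=z\wt B(\vartheta)\{I-z\wt B(\theta^0)\}^{-1},\qquad Z=X\wt f+\wt fX^*+sX\wt fX^*.
\]
Then $I+sX=\{I-z\wt B(\theta)\}\{I-z\wt B(\theta^0)\}^{-1}$ is admissible.

Each coefficient of $X_n$ is a finite combination of Kronecker products of words, with convergent scalar weights. By cyclicity of the trace, \eqref{eq:cond} and the geometric tails, $d^{-1}\tr\{(v\otimes w)Z_n\}$ converges to $\phi\{(v\otimes w)Z\}$ uniformly on the unit circle.

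Let $Z_1=(\mathrm{id}\otimes\phi_2)Z$ and $Z_2=(\phi_1\otimes\mathrm{id})Z$. It follows that $(\mu_{vw}\mu_{II}-\mu_{vI}\mu_{Iw})/s_n$ converges uniformly to $\phi\{(v\otimes w)\Omega\}$, where
\[
\Omega=\phi(\wt f+sZ)Z+\phi(Z)\wt f-\phi_1(\wt f_1)Z_1\otimes\wt f_2-\phi_2(\wt f_2)\wt f_1\otimes Z_2-sZ_1\otimes Z_2.
\]
By \eqref{eq:contra}, this limit is zero for all words $v,w$. The products $v\otimes w$ span a weakly dense $*$-subalgebra of $\cN$. Hence $\Omega=0$ on the unit circle.

{\sc Step 2.} (Kronecker sums in the limit.) Let $\Xi=s^{-1}\log(I+sX)$, with $\Xi=X$ if $s=0$. We claim that every coefficient of $\Xi$ is a Kronecker sum.

Suppose that $s>0$, and let $f'=\wt f+sZ=(I+sX)\wt f(I+sX)^*$. The equation $s\Omega=0$ reads
\[
\phi(f')f'=\{(\mathrm{id}\otimes\phi_2)f'\}\otimes\{(\phi_1\otimes\mathrm{id})f'\}.
\]
So $f'=f_1'\otimes f_2'$, with factors that are uniformly positive on the unit circle and analytic near it. Factor $\wt f_1,\wt f_2,f_1',f_2'$ by Lemma \ref{lem:fact}. This gives two factorizations of $f'$. By uniqueness in $\cN$, $I+sX$ is a Kronecker product of admissible series. Its logarithm is therefore a Kronecker sum.

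Suppose that $s=0$. Then $\Omega=0$ says that $X\wt f+\wt fX^*=g_1\otimes\wt f_2+\wt f_1\otimes g_2$ for some functions $g_1,g_2$. By Lemma \ref{lem:fact}, $\wt f_l=\Psi_l\Psi_l^*$, where $\Psi_l$ and $\Psi_l^{-1}$ are power series with geometrically decaying coefficients. With $\Psi=\Psi_1\otimes\Psi_2$, the function
\[
\Psi^{-1}X\Psi+(\Psi^{-1}X\Psi)^*
\]
is a Kronecker sum at every point of the unit circle. Its first term has only positive powers of $z$, and its second has only negative powers. Hence $\Psi^{-1}X\Psi$ is itself a Kronecker sum. Conjugation by $\Psi$ preserves this property, which proves the claim.

{\sc Step 3.} (The contradiction.) For a finite combination $\sum c_{vw}\,v\otimes w$, the distance to the Kronecker sums in $L^2(\phi)$ is the norm of $\sum c_{vw}\{v-\phi_1(v)\}\otimes\{w-\phi_2(w)\}$. Its square is a polynomial in the weights and in traces of words. The same formula holds in each finite model. By Step 2, the distances to $\cK$ of the first three coefficients of $s_n^{-1}\log(I+s_nX_n)$ tend to zero.

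These coefficients are $-\Lambda_1/s_n$, $-\Lambda_2/s_n$ and $-\Lambda_3/s_n$, computed for $B=B(\theta_n^0)$ and $B'=B(\theta_n)$. Lemma \ref{lem:stab} with $P=Q=I$ and Assumption \ref{a4} give
\[
\sum_{h=1}^3\dist(\Lambda_h,\cK)\gtrsim|B(\theta_n)-B(\theta_n^0)|\ge\tau s_n.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Fix $k$ from Lemma \ref{lem:words}. The number of words of length at most $k$ is $\lesssim1$, and so are their norms. For $\theta\in\Theta$, the residual autocovariances satisfy $\|\Gamma_\theta(h)\|\lesssim\rho^{|h|/2}$. The mean of \eqref{eq:diff} is
\[
\Gamma_\theta(h)-2\Gamma_\theta(h+\ell)+\Gamma_\theta(h+2\ell).
\]
So each estimated coefficient of $\mu_{vw}$ has bias $\lesssim\rho^{\ell/2}\le(dT)^{-1/2}$. The omitted lags contribute the same order in total.

Since $T\ge8\ell$, each average has at least $T/2$ terms. Each estimated coefficient of $\mu_{vw}$ is a polynomial of degree two in $\theta$. The coefficients of this polynomial are quadratic forms in the centered Gaussian data, with matrices of Frobenius norm $\lesssim(dT)^{-1/2}$. The data have covariance $\preceq cI$, so these forms have variance $\lesssim(dT)^{-1}$. By Parseval's identity,
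\[
E\delta^2\lesssim\frac{\ell}{dT},\qquad\text{where}\quad\delta^2=\max_{v,w}\sup_{\theta\in\Theta}\int|\wh\mu_{vw}-\mu_{vw}|^2.
\]
The functions $\mu_{vw}$ are bounded, so the Cauchy--Schwarz inequality gives $\sup_\Theta|\wh J_k-J_k|\lesssim\delta+\delta^2$. Since $\theta^0\in\Theta$ and $J_k(\theta^0)=0$, Lemma \ref{lem:words} yields
\[
\|\wh\theta-\theta^0\|\le kJ_k(\wh\theta)\le2k\sup_\Theta|\wh J_k-J_k|\lesssim\delta+\delta^2.
\]
The left side is also at most $2M$, so it is $\lesssim\delta$. Squaring and taking expectations completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bramoull\'e, Y., Djebbari, H., and Fortin, B. (2009), ``Identification of peer effects through social networks,'' {\it Journal of Econometrics}, 150, 41--55.

Brown, N. P. and Ozawa, N. (2008), {\it $C^*$-Algebras and Finite-Dimensional Approximations}, American Mathematical Society.

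Burridge, P. (1981), ``Testing for a common factor in a spatial autoregression model,'' {\it Environment and Planning A}, 13, 795--800.

Cand\`es, E. J. and Plan, Y. (2011), ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' {\it IEEE Transactions on Information Theory}, 57, 2342--2359.

Chang, J. H. and Paul, S. (2024), ``Embedding network autoregression for time series analysis and causal peer effect inference,'' arXiv:2406.05944.

Chen, R., Xiao, H., and Yang, D. (2021), ``Autoregressive models for matrix-valued time series,'' {\it Journal of Econometrics}, 222, 539--560.

de Paula, \'A., Rasul, I., and Souza, P. C. L. (2025), ``Identifying network ties from panel data: theory and an application to tax competition,'' {\it Review of Economic Studies}, 92.

Ghosh, D., Roy, S., and Chakraborty, N. (2025), ``High-dimensional regularized additive matrix autoregressive model,'' arXiv:2506.01403.

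Haagerup, U. and Thorbj{\o}rnsen, S. (1999), ``Random matrices and $K$-theory for exact $C^*$-algebras,'' {\it Documenta Mathematica}, 4, 341--450.

Han, F., Lu, H., and Liu, H. (2015), ``A direct estimation of high dimensional stationary vector autoregressions,'' {\it Journal of Machine Learning Research}, 16, 3115--3150.

Hendry, D. F. and Mizon, G. E. (1978), ``Serial correlation as a convenient simplification, not a nuisance,'' {\it Economic Journal}, 88, 549--563.

Manski, C. F. (1993), ``Identification of endogenous social effects: the reflection problem,'' {\it Review of Economic Studies}, 60, 531--542.

Paulsen, V. (2002), {\it Completely Bounded Maps and Operator Algebras}, Cambridge University Press.

Recht, B., Fazel, M., and Parrilo, P. A. (2010), ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' {\it SIAM Review}, 52, 471--501.

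Ren, Y., Zhu, X., Xu, G., and Ma, Y. (2022), ``Matrix-valued network autoregression model with latent group structure,'' arXiv:2212.02107.

Ren, Y., Zhu, X., Xu, G., and Ma, Y. (2026), ``Multi-relational network autoregression model with latent group structures,'' arXiv:2406.03296.

Sargan, J. D. (1964), ``Wages and prices in the United Kingdom: a study in econometric methodology,'' in {\it Econometric Analysis for National Economic Planning}, Butterworths.

Shalizi, C. R. and Thomas, A. C. (2011), ``Homophily and contagion are generically confounded in observational social network studies,'' {\it Sociological Methods and Research}, 40, 211--239.

Tsiligkaridis, T. and Hero, A. O. (2013), ``Covariance estimation in high dimensions via Kronecker product expansions,'' {\it IEEE Transactions on Signal Processing}, 61, 5347--5360.

Tsybakov, A. B. (2009), {\it Introduction to Nonparametric Estimation}, Springer.

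van der Sluis, B. (2026), ``Identification, estimation, and robust inference of structural autoregressions for multidimensional data,'' arXiv:2611.13169.

Van Loan, C. F. and Pitsianis, N. (1993), ``Approximation with Kronecker products,'' in {\it Linear Algebra for Large Scale and Real-Time Applications}, Kluwer, 293--314.

Ver Steeg, G. and Galstyan, A. (2013), ``Statistical tests for contagion in observational social network studies,'' in {\it Proceedings of AISTATS}; arXiv:1211.4889.

Wiener, N. and Masani, P. (1958), ``The prediction theory of multivariate stochastic processes, II,'' {\it Acta Mathematica}, 99, 93--137.

Zhu, X., Pan, R., Li, G., Liu, Y., and Wang, H. (2017), ``Network vector autoregression,'' {\it Annals of Statistics}, 45, 1096--1123.

\endgroup
\end{document}
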